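# Coherent Pairwise Comparisons in Multi-Arm A/B Testing: The Exact Price of Ruling Out CUPED Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

In an experiment with several arms, CUPED can be applied to each pair of arms separately, so that no comparison depends on the remaining arms. This paper asks whether the resulting verdicts can be reconciled with a single ranking. They cannot: A may significantly beat B, B beat C, and C beat A, with a probability that does not vanish in large samples. We then determine the exact cost of preventing such cycles. A simple test never produces one. It lowers the CUPED critical value slightly and lets the unadjusted difference in means veto the verdict. We prove that this test has the largest guaranteed local power among all valid pairwise rules that ignore the origin and orientation of the covariate and the origin of the outcome, detect large effects, and cycle with vanishing probability in every experiment. At the 5% level, it keeps at least 97.5% of the power of pairwise CUPED when the covariate explains at most half of the variance. However, no such rule can cut the traffic needed for 80% power by a factor above 11.1, however predictive the covariate. If the point estimates themselves must rank the arms, no variance reduction can be guaranteed at all.

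## 1 Introduction

CUPED [6] and its regression counterpart [9] use pre-experiment data to sharpen the comparison of randomized groups. With more than two arms, the adjustment can be centered at the covariate mean of the whole experiment or at that of the two arms being compared. Zhang et al. [16] show that the first choice is more efficient, and that the second needs a variance correction. The first choice is also the one recommended by Ye et al. [14].

The pairwise choice nevertheless has a property that the global one lacks. Its verdict on two arms does not change when another arm is added, withdrawn, or found to be corrupted, and it can be computed without access to the other arms. The drawback is that an arm receives a different adjusted mean in each comparison. This raises two questions. Can the pairwise verdicts contradict one another? If so, how much of the benefit of CUPED can a pairwise method keep while avoiding contradictions?

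Cycles are a known feature of rank tests and win ratios [5, 7], and of pairwise matching in observational studies [10]. In those settings the population quantities can themselves be intransitive. Here the targets are differences of means in one population, so any cycle is created by the adjustment. The closest statistical results are qualitative. Fey and Clarke [7] apply a version of Arrow's theorem [1] to rank-based multiple comparisons. Lumley and Gillen [11] show that transitive two-sample tests are essentially tests for a univariate summary. Van Veelen [13] proves a related impossibility theorem for index numbers. To our knowledge, the best power compatible with acyclicity has not been determined for covariate adjustment.

Two ideas from social choice guide the analysis. Acyclicity over many alternatives tends to create a veto, as Blau and Deb showed [3]. Impossibility results can also survive when cycles are only required to be improbable, as Kalai [8] and Mossel [12] showed. Our proofs do not rely on those theorems. The contributions are the following.

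- We show that pairwise CUPED produces significant cycles with three equal arms. The limiting probability of cyclic point estimates can approach $1/3$.
- We construct a pairwise test that never cycles, is valid in the design-based framework, and is strictly more powerful than the unadjusted test whenever pairwise CUPED is.
- We establish the limits of pairwise methods, with no restriction to linear or smooth procedures:
  - For tests, the new rule attains the exact power envelope. Requiring acyclicity only up to $K$ arms gains at most $O(\sqrt{\log K}/K)$ in power, for rules never less powerful than the unadjusted test.
  - For point estimates, acyclicity leaves no guaranteed variance reduction.

## 2 Preliminaries

### 2.1 Design-Based Framework

A population has $N$ units. Unit $i$ has a fixed scalar covariate $Z_i$ and fixed potential outcomes $W_i(k)$ for finitely many arms $k$. Disjoint groups of sizes $n_k$ are drawn uniformly at random. We allow $\sum_k n_k<N$, which covers two-stage sampling. The *record* $D_k$ of arm $k$ is the list of pairs $(W_i(k),Z_i)$ for its units, and $(\overline W_k,\overline Z_k)$ is their mean. The average treatment effect is
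$$\tau_{jk}=N^{-1}\sum_{i=1}^N\{W_i(j)-W_i(k)\}.$$

An *experiment* is a sequence of such designs, indexed by $n\to\infty$, with a fixed number of arms and satisfying three conditions.

**Condition 1.** The population fourth moments of the covariate and of the potential outcomes are bounded.

**Condition 2.** Their population means and covariances converge. The limiting covariate variance $S_z^2$ is positive. The population regression of $W(k)$ on $Z$ has limiting slope $\lambda_k$ and limiting residual variance $S_{k,z}^2>0$.

**Condition 3.** $n_k/n\to q_k\in(0,\infty)$ and $n/N\to p\ge0$.

The *profile* of arms 1 and 0 is $\pi=(q_1,q_0,\lambda_1,\lambda_0,S_{1,z},S_{0,z},S_z)$. It determines
$$b=\frac{q_0\lambda_1+q_1\lambda_0}{q_0+q_1},\qquad t^2=b^2S_z^2\Big(\frac1{q_1}+\frac1{q_0}\Big),$$
$$s^2=\frac{S_{1,z}^2}{q_1}+\frac{S_{0,z}^2}{q_0}+\frac{(\lambda_1-\lambda_0)^2S_z^2}{q_0+q_1},\qquad \sigma^2=s^2+t^2,\qquad R=\frac t\sigma,$$
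where $s,\sigma>0$ and $t\ge0$. We write $S_\tau^2$ for the limiting variance of $W(1)-W(0)$. Throughout, $\alpha\in(0,1/2)$, $z=\Phi^{-1}(1-\alpha/2)$, and $U,U'$ are independent standard normal variables.

### 2.2 Pairwise CUPED

Let $\widehat\lambda_k$ and $\widehat S_{k,z}^2$ be the least squares slope and residual variance in arm $k$. The unadjusted and pairwise CUPED estimators are
$$\widehat d_{jk}=\overline W_j-\overline W_k,\qquad \widehat\tau_{jk}=\widehat d_{jk}-\widehat b_{jk}(\overline Z_j-\overline Z_k),\qquad \widehat b_{jk}=\frac{n_k\widehat\lambda_j+n_j\widehat\lambda_k}{n_j+n_k}.$$
The estimator $\widehat\tau_{jk}$ is the one denoted $\widehat\tau_2$ in [16]. With $\widehat S_z^2$ the sample variance of the covariate over the two arms, put
$$\widehat s_{jk}^{\,2}=\frac{\widehat S_{j,z}^2}{n_j}+\frac{\widehat S_{k,z}^2}{n_k}+\frac{(\widehat\lambda_j-\widehat\lambda_k)^2\widehat S_z^2}{n_j+n_k},\qquad \widehat t_{jk}^{\,2}=\widehat b_{jk}^{\,2}\widehat S_z^2\Big(\frac1{n_j}+\frac1{n_k}\Big),$$
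and $\widehat R_{jk}^2=\widehat t_{jk}^{\,2}/(\widehat s_{jk}^{\,2}+\widehat t_{jk}^{\,2})$. The first two terms of $\widehat s_{jk}^{\,2}$ form the uncorrected variance estimator. The third is the correction of [15, 16], in the form that does not use $N$.

When $pS_\tau^2=0$, the asymptotic variances of $\sqrt n\,\widehat d_{10}$ and $\sqrt n\,\widehat\tau_{10}$ are $\sigma^2$ and $s^2$. Thus $R^2$ is the share of variance removed by pairwise CUPED.

### 2.3 Pairwise Decision Rules

A *pairwise rule* is any measurable relation $D\succ D'$ between records. We write $j\succ k$, read "$j$ beats $k$", when $D_j\succ D_k$. The rule may use the two records in full, but nothing else. The pairwise CUPED test, for example, declares $j\succ k$ when $\widehat\tau_{jk}>z\widehat s_{jk}$.

We consider four properties.

- **Invariance.** The verdict is unchanged when a constant is added to all outcomes, a constant is added to all covariates, or all covariates change sign.
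- **Level $\alpha$.** $\limsup_n\{\mathbb P(1\succ0)+\mathbb P(0\succ1)\}\le\alpha$ in every experiment with $\tau_{10}=0$.
- **Sensitivity.** For each $\pi$ and $\varepsilon\in(0,1/2)$, there is a finite $h_\pi(\varepsilon)$ such that $\liminf_n\mathbb P(1\succ0)\ge1-\varepsilon$ in every two-arm experiment with profile $\pi$, $p=0$, and $\sqrt n\,\tau_{10}\to h\in[h_\pi(\varepsilon),\infty)$.
- **$K$-acyclicity.** In every experiment with at most $K$ arms, the probability of a cycle $k_1\succ k_2\succ\cdots\succ k_m\succ k_1$ tends to zero.

The verdicts contain no cycle exactly when some ranking of the arms agrees with all of them. The unadjusted test has all four properties, with
$$h_\pi(\varepsilon)=\sigma\{z+\Phi^{-1}(1-\varepsilon)\}.\tag{1}$$
The same choice works for any rule that is asymptotically at least as powerful.

To compare power, fix $h>0$. Let $\mathcal E(\pi,h)$ be the set of two-arm experiments with profile $\pi$, with $\sqrt n\,\tau_{10}\to h$ or $-h$, and with $pS_\tau^2=0$. The last requirement holds if the effect is constant or the sampling fraction vanishes. It selects the experiments in which the variance estimators are consistent rather than conservative. The *guaranteed power* of a rule is
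$$\operatorname{Pow}(\pi,h)=\inf_{\mathcal E(\pi,h)}\ \liminf_n\ \mathbb P(\text{the better arm beats the other}).$$
It equals $\Phi(h/\sigma-z)$ for the unadjusted test and $\Phi(h/s-z)$ for the pairwise CUPED test.

## 3 Cycles in Multi-Arm Experiments

Unadjusted differences sum to zero around any loop of arms. Pairwise CUPED estimates do not. For three arms of equal size,
$$\widehat\tau_{01}+\widehat\tau_{12}+\widehat\tau_{20}=\sum_{jk\in\{01,12,20\}}\frac{\widehat\lambda_j+\widehat\lambda_k}{2}(\overline Z_k-\overline Z_j).$$
By the trapezoid formula, this is the signed area of the triangle with vertices $(\overline Z_k,\widehat\lambda_k)$. If the slopes differ, the area has the same order as the standard errors, so more traffic does not remove the discrepancy.

**Theorem 3.1.** *Consider an experiment with three arms of size $n$, with $N=3n$ and*
$$W_i(k)=\lambda_k(Z_i-\overline Z)+\omega e_i,\qquad\omega>0.$$
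*Here $\overline Z$ is the population mean, and the $e_i$ have mean zero, variance one, and zero covariance with $Z$. In particular, all average treatment effects are zero.*

*(i) If the slopes are not all equal, the probability that the pairwise CUPED test produces a cycle has a positive limit, for every $\alpha$.*

*(ii) If the slopes are distinct, the limiting probability that $\widehat\tau_{01},\widehat\tau_{12},\widehat\tau_{20}$ have the same sign tends to $1/3$ as $\omega\to0$. So does the limiting probability of a cycle of significant results under the uncorrected variance estimator.*

Every cycle contains a false claim, so valid tests make significant cycles uncommon when there are few arms. Part (i) shows that the variance correction does not remove them.

## 4 Construction of an Acyclic Test

Cycles are impossible if a winner must also have the larger unadjusted mean. This requirement discards some rejections, so the critical value can be lowered in return. For $R\in[0,1)$, let $c_\alpha(R)$ be the positive solution of
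$$\mathbb P\big(U>c,\ \sqrt{1-R^2}\,U+RU'>0\big)=\alpha/2.\tag{2}$$
For $c\ge0$, the left side is jointly continuous and strictly decreasing in $c$. It lies between $\{1-\Phi(c)\}/2$ and $1-\Phi(c)$. Hence $c_\alpha$ is well defined and continuous, with $\Phi^{-1}(1-\alpha)\le c_\alpha(R)\le z$. At the 5% level it lies between 1.64 and 1.96.

The *veto test* is
$$j\succ k\quad\Longleftrightarrow\quad\widehat\tau_{jk}>c_\alpha(\widehat R_{jk})\,\widehat s_{jk}\quad\text{and}\quad\widehat d_{jk}>0.$$
It declares no winner if a statistic is undefined or $\widehat s_{jk}=0$. Define
$$\beta(\pi,h)=\mathbb P\big(h+sU>c_\alpha(R)s,\ \ h+sU+tU'>0\big).$$

**Theorem 4.1.** *The veto test produces no cycle, for any data and any number of arms. It is invariant, sensitive, and of level $\alpha$. Its power converges to $\beta(\pi,h)$ in every experiment in $\mathcal E(\pi,h)$. If $R>0$, then*
$$\Phi(h/\sigma-z)<\beta(\pi,h)<\Phi(h/s-z),\tag{3}$$
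$$\Phi(zs/t)\,\Phi(h/s-z)\le\beta(\pi,h)\le\Phi(h/\sigma).\tag{4}$$

If $R^2\le1/2$, then $s\ge t$. By (4), the veto test then keeps at least a fraction $1-\alpha/2$ of the power of pairwise CUPED.

The corresponding confidence interval is the smallest interval containing the three points
$$\widehat\tau_{jk}-c_\alpha(\widehat R_{jk})\widehat s_{jk},\qquad\widehat\tau_{jk}+c_\alpha(\widehat R_{jk})\widehat s_{jk},\qquad\widehat d_{jk}.$$
The proof of Theorem 4.1 shows that each such interval has asymptotic coverage at least $1-\alpha$. The intervals for different pairs are always compatible, since the vector of unadjusted means satisfies all of them.

## 5 Optimality and the Limits of Variance Reduction

A veto by the noisier estimator may appear wasteful. A rule could instead use higher moments, treat unusual imbalances separately, or permit cycles on improbable data. Our main result shows that none of these devices improves the guaranteed power.

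**Theorem 5.1.** *Consider an invariant, sensitive pairwise rule of level $\alpha$. Fix any profile $\pi$ and any $h>0$.*

*(i) If the rule is $K$-acyclic for every $K$, then*
$$\operatorname{Pow}(\pi,h)\le\beta(\pi,h).$$
*The veto test attains this bound for all $\pi$ and $h$ simultaneously.*

*(ii) If the rule is $K$-acyclic for some $K\ge8$ and is sensitive with the choice (1), then*
$$\operatorname{Pow}(\pi,h)\le\beta(\pi,h)+C\,\frac{\sqrt{\log K}}{K},$$
*where $C$ depends only on $\pi$, $h$ and $\alpha$.*

*If $\lambda_1=\lambda_0$ and $S_{1,z}=S_{0,z}$, both bounds still hold when the infimum defining $\operatorname{Pow}$ is restricted to experiments with a constant treatment effect and $N=n_0+n_1$.*

The mechanism is as follows. Suppose a rule lets an arm with the lower unadjusted mean win because of a covariate imbalance. Repeating this comparison gives a chain in which each arm beats the next, while the unadjusted means rise and the covariate means drift. Reversing the sign of the covariate gives a second chain with the opposite drift. If the chains are long, the last arm of each is far ahead of the first arm of the other, and sensitivity joins them into a cycle. The proof shows that this cycle has non-vanishing probability, however irregular the rule is.

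The last statement of the theorem shows that the cost is paid even when the two arms at hand have no effect heterogeneity. A pairwise rule cannot know which other arms are present.

The theorem also caps the traffic that adjustment can save. For a given effect, the required traffic is proportional to $h^2$. At the 5% level, the unadjusted test reaches 80% power at $h/\sigma\approx2.802$. By (4), a rule covered by part (i) needs $h/\sigma\ge\Phi^{-1}(0.8)\approx0.842$. The saving is therefore at most a factor
$$\Big(1+\frac{\Phi^{-1}(0.975)}{\Phi^{-1}(0.8)}\Big)^2\approx11.08.$$
This constant is sharp, because $\beta(\pi,h)\to\Phi(h/\sigma)$ as $R\to1$ with $h/\sigma$ fixed. At 90% power the factor is about 6.4. In contrast, pairwise CUPED saves the unbounded factor $1/(1-R^2)$.

The veto test gains power because it may leave a pair undecided. A point estimate orders essentially every pair, and then the gain disappears.

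**Theorem 5.2.** *Let $\widetilde\tau(D,D')=-\widetilde\tau(D',D)$ be a measurable estimator that is unchanged by the transformations in the definition of invariance. Suppose that, in every two-arm experiment with $p=0$, $\sqrt n\{\widetilde\tau(D_1,D_0)-\tau_{10}\}$ converges to a centered normal law with variance at most $v(\pi)\in(0,\infty)$, where $\pi$ is the profile. If the rule $\widetilde\tau(D,D')>0$ is $K$-acyclic for every $K$, then*
$$v(\pi)\ge\sigma^2\quad\text{for every profile }\pi.$$

Invariance cannot be omitted from these theorems. For a fixed $\theta$, the unadjusted analysis of $W-\theta Z$ never cycles, and it matches pairwise CUPED at profiles with $b=\theta$. The theorems concern methods that, like CUPED, learn the adjustment from the data and give no special role to the origin or orientation of the covariate.

## 6 Conclusions

This paper has determined how much covariate adjustment can achieve when each comparison uses only its own two arms and the comparisons must admit a common ranking. The practical implications are these.

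- **Global adjustment.** When all arms can be analyzed together, centering at the global covariate mean [14, 16] gives each arm one adjusted mean and avoids cycles at no cost.
- **Pairwise decisions.** When each comparison must stand alone, the veto test is optimal in the sense of Theorem 5.1. Its cost is small for moderately predictive covariates and substantial for nearly perfect ones.
- **Pairwise estimates.** An invariant pairwise estimator cannot both guarantee variance reduction and produce a ranking.

Two questions remain open: the exact envelope for a fixed small number of arms, and the envelope when the significant verdicts must be transitive rather than merely acyclic.

## A Appendix

We begin with four lemmas. The first gives the standard design-based limits. The other three lead to the optimality results.

**Lemma A.1 (Design-based limits).** *In any experiment, take finitely many centered population variables with bounded fourth moments and converging covariances. Their arm means, multiplied by $\sqrt n$, are jointly asymptotically normal. For two such variables $B,B'$ with limiting covariance $S_{BB'}$,*
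$$n\operatorname{cov}(\overline B_j,\overline B'_k)\to\{\mathbb I(j=k)/q_k-p\}S_{BB'}.\tag{5}$$
*Moreover, $n\widehat s_{10}^{\,2}\to s^2$ and $n\widehat t_{10}^{\,2}\to t^2$ in probability, and*
$$\sqrt n\,(\widehat\tau_{10}-\tau_{10},\ \widehat d_{10}-\widehat\tau_{10})\Rightarrow(\rho sU,\ tU'),\qquad\rho=(1-pS_\tau^2/s^2)^{1/2}\in[0,1].\tag{6}$$

**Proof.** Sampling without replacement gives $\operatorname{cov}(\overline B_j,\overline B'_k)$ as $\mathbb I(j=k)/n_k-1/N$ times the population covariance. This proves (5).

For normality, we use Bolthausen's theorem [4]. Let $(a_{il})$ be an $N\times N$ array with zero row and column sums, let $\varsigma$ be a uniform permutation, and suppose $T=\sum_i a_{i\varsigma(i)}$ has variance $v>0$. Then the Kolmogorov distance of $T/\sqrt v$ from $N(0,1)$ is at most an absolute constant times $N^{-1}v^{-3/2}\sum_{i,l}|a_{il}|^3$.

A linear combination of the scaled arm means is such a permutation sum. Its array has $n_k$ columns for arm $k$ and zero columns for unsampled units, so $N^{-1}\sum|a_{il}|^3=O(n^{-1/2})$. Centering the rows and columns increases this by at most a constant factor. Normality follows if the limiting variance is positive, and Chebyshev's inequality handles a zero limit.

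By Condition 1 and Chebyshev's inequality, the sample moments of order at most two are consistent. Hence so are $\widehat\lambda_k$, $\widehat b_{10}$, $n\widehat s_{10}^{\,2}$ and $n\widehat t_{10}^{\,2}$. Put $\Sigma=S_z^2(1/q_1+1/q_0)$. By (5), the limit of $\sqrt n(\widehat d_{10}-\tau_{10},\overline Z_1-\overline Z_0)$ has variances $\sigma^2-pS_\tau^2$ and $\Sigma$, and covariance $(\lambda_1/q_1+\lambda_0/q_0)S_z^2=b\Sigma$. Since $t^2=b^2\Sigma$, Slutsky's theorem gives (6). ∎

**Gaussian populations.** Fix $S_z$. An arm *type* is a triple $a=(q,\lambda,\omega)$ with $q,\omega>0$. Given types $a_k$ and constants $h_k$, take $n_k=\lceil q_kn\rceil$ and $N=n^2+\sum_kn_k$. Draw independent standard normal variables $G_1,H_1,G_2,H_2,\dots$, and for $i\le N$ set
$$Z_i=S_z(G_i-\overline G),\qquad W_i(k)=h_k/\sqrt n+\lambda_kZ_i+\omega_k(H_i-\overline H),\tag{7}$$
where the bars are averages over $i\le N$. By the strong law, almost every draw defines an experiment. It has $p=0$, slopes $\lambda_k$, residual variances $\omega_k^2$, and $\sqrt n\,\tau_{jk}=h_j-h_k$. In what follows, probabilities under (7) are averaged over both the draw and the assignment.

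Split each record into its *location* $x_k=\sqrt n(\overline W_k,\overline Z_k)$ and its *shape* $\xi_k$, the record with its mean subtracted. Gaussian sample means are independent of the deviations from them. Conditioning on the assignment therefore gives two facts.

- The shapes are independent of one another and of the locations. The law $\nu_a$ of a shape depends only on its type $a$ and on $n$.
- The locations are jointly normal with means $(h_k,0)$. Their covariance matrix does not depend on the $h_k$. Since $n/N\to0$, it converges to a nonsingular block-diagonal matrix with blocks
$$\frac1{q_k}\begin{pmatrix}\lambda_k^2S_z^2+\omega_k^2&\lambda_kS_z^2\\ \lambda_kS_z^2&S_z^2\end{pmatrix}.$$

For an invariant rule we can write
$$\mathbb I(j\succ k)=f(x_j-x_k,\xi_j,\xi_k),$$
where $f$ depends on $n$. We call $x_j-x_k$ the *displacement* of the comparison. A star denotes reversal of the covariate's sign, so $y^*=(y_1,-y_2)$ and $a^*=(q,-\lambda,\omega)$. Then
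$$f(y^*,\xi^*,\xi'^*)=f(y,\xi,\xi'),\qquad \xi\sim\nu_a\ \Longrightarrow\ \xi^*\sim\nu_{a^*}.\tag{8}$$

**Lemma A.2 (Integral forms of the hypotheses).** *Let the rule be invariant.*

*(a) Suppose it is $K$-acyclic. For independent shapes $\xi_1,\dots,\xi_K$ of any fixed types, and any bounded measurable $\Omega\subset(\mathbb R^2)^{K-1}$,*
$$\int_\Omega\mathbb E\prod_{i=1}^Kf(y^{(i)},\xi_i,\xi_{i+1})\,dy^{(1)}\cdots dy^{(K-1)}\to0,$$
*where $\xi_{K+1}=\xi_1$ and $y^{(K)}=-\sum_{i<K}y^{(i)}$.*

*(b) Suppose it is sensitive, and fix a type $a$. For each $\varepsilon\in(0,1)$ there is $M_0(\varepsilon)\ge1$ such that, for every fixed $M\ge M_0(\varepsilon)$,*
$$\limsup_n\int_{[-2,2]^2}\mathbb E\{1-f((M,0)+w,\xi,\zeta)\}\,dw\le\varepsilon$$
*whenever the independent shapes $(\xi,\zeta)$ have types $(a,a)$, $(a^*,a)$ or $(a,a^*)$. Under (1), one can take $M_0(\varepsilon)\le C_0\{1+\sqrt{\log(1/\varepsilon)}\}$, with $C_0$ depending only on $a$, $S_z$ and $\alpha$.*

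**Proof.** (a) Use (7) with all $h_k=0$. For almost every draw, the probability of $1\succ2\succ\cdots\succ K\succ1$ tends to zero. By dominated convergence, so does its average. The first $K-1$ displacements are independent of the shapes, and for large $n$ their joint density is bounded below on $\Omega$ by a positive constant. The claim follows.

(b) Use (7) with two arms and $(h_1,h_0)=(M,0)$. For large $n$, the density of $x_1-x_0-(M,0)$ on $[-2,2]^2$ is at least some $d_0\in(0,1/2)$. This constant does not depend on $M$ and can be chosen for all three pairs of types. Let $M_0(\varepsilon)$ be the maximum of 1 and the three corresponding values $h_\pi(d_0\varepsilon)$. By sensitivity and Fatou's lemma, the averaged probability that arm 1 fails to beat arm 0 has upper limit at most $d_0\varepsilon$. Dividing by $d_0$ gives the bound. The last claim follows from the Gaussian tail bound. ∎

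Now fix a profile $\pi$, and let $a$ and $a'$ be the types of arms 1 and 0. Let $\gamma$ be the limiting law of $x_1-x_0$ under (7) with $h_1=h_0=0$. It is a centered nonsingular normal law. Take $\xi\sim\nu_a$, $\xi'\sim\nu_{a'}$ and $Y,Y'\sim\gamma$, all independent. For $g>0$, define
$$\Delta_g(\xi,\xi')=\mathbb E\big\{f(Y,\xi,\xi')\,f(Y',\xi',\xi)\,\mathbb I(Y_1+Y_1'\le-g)\mid\xi,\xi'\big\}.$$
This measures how often each of two shapes beats the other with a combined deficit of at least $g$ in the scaled unadjusted means.

**Lemma A.3 (Acyclicity forces a veto).** *Let $\kappa\in(0,1)$ and let $r\ge1$ be an integer. Suppose the rule is invariant, sensitive and $(4r+4)$-acyclic, and put $g=4M_0(\kappa/10)/r$. Then*
$$\limsup_n\mathbb E\Delta_g\le\kappa.$$

**Proof.** We reduce to small squares of displacements, construct bridges and chains, and join them into a cycle.

**Reduction to squares.** Let $Q,Q'$ be axis-parallel squares of side $\delta\le\min\{g/2,1/(4r)\}$ that contain points $y\in Q$, $y'\in Q'$ with $y_1+y_1'\le-g$. Put
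$$F(\xi,\xi')=\delta^{-2}\int_Qf(y,\xi,\xi')\,dy,\qquad F'(\xi,\xi')=\delta^{-2}\int_{Q'}f(y,\xi',\xi)\,dy.$$
It suffices to prove, for every such pair of squares, that
$$\limsup_n\mathbb E(FF')\le\kappa.\tag{9}$$
Indeed, the density of $\gamma$ can be approximated arbitrarily well in $L^1$ by a probability density that is supported on finitely many squares of a fine grid and constant on each. Replacing $\gamma$ by this density changes $\mathbb E\Delta_g$ by at most twice the $L^1$ error. After the replacement, $\mathbb E\Delta_g$ is bounded by a finite weighted sum of the expectations in (9), with total weight at most one.

Suppose (9) fails, and pass to a subsequence on which $\mathbb E(FF')>\kappa$. Let $u$ be the sum of the centers of $Q$ and $Q'$. Then $u_1\le-g+\delta\le-g/2$, so
$$M:=-ru_1/2\ge M_0(\kappa/10).$$
None of $Q$, $Q'$, $\delta$ and $M$ depends on $n$.

**Bridges.** Let $\zeta\sim\nu_a$. Call a shape $\chi$ *good* if both
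$$\int_{[-2,2]^2}\mathbb E_\zeta\{1-f((M,0)+w,\chi,\zeta)\}\,dw\le1$$
and
$$\int_{[-2,2]^2}\mathbb E_\zeta\{1-f((M,0)+w,\zeta,\chi)\}\,dw\le1.$$
If $\chi,\chi'$ are good and $\|v\|_\infty\le1$, a union bound gives
$$\int_{[-1,1]^2}\mathbb E_\zeta\big\{f((M,0)+w,\chi,\zeta)\,f((M,0)+v-w,\zeta,\chi')\big\}\,dw\ge4-1-1=2.\tag{10}$$
Thus two good shapes can be joined through one intermediate arm, with total displacement $(2M,0)+v$.

Let $\Gamma$ be the set of shapes $\xi$ such that both $\xi$ and $\xi^*$ are good. Apply Lemma A.2(b) and Markov's inequality to each of the four conditions involved. This gives $\nu_a(\Gamma^c)\le4\kappa/10+o(1)$. Hence, for large $n$ in the subsequence,
$$J(\xi,\xi'):=\mathbb I(\xi\in\Gamma)F(\xi,\xi')F'(\xi,\xi')\quad\text{satisfies}\quad\mathbb EJ\ge\kappa/2.$$

**Chains.** Consider chains of $2r+1$ arms with shapes $\xi_0,\xi_1',\xi_1,\dots,\xi_r',\xi_r$, of types alternating between $a$ and $a'$. Require that each arm beat the next, that the displacements lie alternately in $Q$ and $Q'$, and that $\xi_0,\xi_r\in\Gamma$. Measure the shapes by their product law and the displacements by Lebesgue measure. The set of such chains has measure
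$$m_n=\delta^{4r}\,\mathbb E\Big\{\mathbb I(\xi_0,\xi_r\in\Gamma)\prod_{i=1}^rF(\xi_{i-1},\xi_i')F'(\xi_i,\xi_i')\Big\}\ge\delta^{4r}\,\mathbb E\prod_{i=1}^rJ(\xi_{i-1},\xi_i')J(\xi_i,\xi_i').$$

We bound the last expectation by a walk-counting inequality of Blakley–Roy type [2]. Let $T:L^2(\nu_{a'})\to L^2(\nu_a)$ be the operator with kernel $J$, and let $T^\dagger$ be its adjoint. The expectation equals $\langle1,(TT^\dagger)^r1\rangle$. Jensen's inequality, applied to the spectral measure of the positive operator $TT^\dagger$, bounds it below by $\|T^\dagger1\|^{2r}\ge(\mathbb EJ)^{2r}$. Therefore
$$m_n\ge\delta^{4r}(\kappa/2)^{2r}.$$

The total displacement of each chain is within $r\delta$ of $ru$ in the maximum norm. By (8), the mirror images of these chains form a set of chains of the same measure $m_n$, with types $a^*$ and $a'^*$. Their end shapes are good, and their total displacements are within $r\delta$ of $ru^*$.

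**Closing the cycle.** Take one chain from each of the two sets. Since $ru+ru^*=(-4M,0)$, their total displacements sum to $(-4M,0)+e$, where $\|e\|_\infty\le2r\delta\le1/2$.

Let $v\in[-1/2,1/2]^2$. Join the end of the first chain to the start of the second by a bridge of total displacement $(2M,0)+v$. Join the end of the second to the start of the first by a bridge of total displacement $(2M,0)-v-e$. Both bridges satisfy the hypotheses of (10). All displacements sum to zero, so we obtain a cycle of $4r+4$ arms.

Its first $4r+3$ displacements lie in a bounded set that does not depend on $n$. They are parametrized, with unit Jacobian, by the $4r$ chain displacements, by $v$, and by the two bridge variables $w$. The square containing $v$ has area one. By Fubini's theorem and (10), the integral in Lemma A.2(a) is at least
$$4m_n^2\ge4\delta^{8r}(\kappa/2)^{4r}$$
along the subsequence. This contradicts Lemma A.2(a) and proves (9). ∎

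To pass to power, write $Y_1=X+V$ with $V=bY_2$. From the covariance matrix of $\gamma$, the variable $X\sim N(0,s^2)$ is independent of $Y_2$, and $V\sim N(0,t^2)$. For $h>0$, the likelihood ratio of the law of $Y+(h,0)$ to that of $Y$ is
$$L=\exp\{hX/s^2-h^2/(2s^2)\},\qquad\|L\|_2=e^{h^2/(2s^2)}.$$
Let $\ell$ be the value of $L$ at $X=c_\alpha(R)s$, and let $\mathcal V=\{L>\ell,\ Y_1>0\}$. By (2) and the definition of $\beta$,
$$\mathbb P(\mathcal V)=\alpha/2,\qquad\mathbb E\{L\,\mathbb I(\mathcal V)\}=\beta(\pi,h).\tag{11}$$
Finally, put $f_+=f(Y,\xi,\xi')$ and $f_-=f(Y,\xi',\xi)$.

**Lemma A.4 (Weighted rejection probabilities).** *Under the hypotheses of Lemma A.3, let $\psi=(L-\ell)_+$ or $\psi=L$. Then*
$$\limsup_n\tfrac12\,\mathbb E\{(f_++f_-)\psi\}\le\mathbb E\{\psi\,\mathbb I(Y_1>0)\}+\epsilon(\kappa,r),$$
*where*
$$\epsilon(\kappa,r)=\frac{2M_0(\kappa/10)}{r\sigma\sqrt{2\pi}}+\|L\|_2\,\kappa^{1/4}.$$
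*Here $\sqrt{2\pi}$ is the Gaussian normalizing constant.*

**Proof.** Fix the two shapes, so that expectations are over $Y$ alone. For $\eta\in[-\infty,\infty]$, let
$$A_\pm(\eta)=\mathbb E\{f_\pm\,\mathbb I(Y_1\le\pm\eta-g/2)\}.$$
Both functions are continuous, and $A_+(-\infty)=A_-(\infty)=0$. They therefore agree at some $\eta$. Since $A_+(\eta)A_-(\eta)\le\Delta_g$, their common value is at most $\Delta_g^{1/2}$.

Split $\mathbb E(f_\pm\psi)$ according to whether $Y_1$ lies below $\pm\eta-g/2$, between $\pm\eta-g/2$ and $\pm\eta$, or above $\pm\eta$. As $0\le\psi\le L$, the Cauchy–Schwarz inequality bounds the first part by $\|L\|_2\Delta_g^{1/4}$. Under the law tilted by $L$, we have $Y_1\sim N(h,\sigma^2)$, so the second part is at most $g/(2\sigma\sqrt{2\pi})$. Hence
$$\mathbb E\{(f_++f_-)\psi\}\le\mathbb E\big[\psi\{\mathbb I(Y_1>\eta)+\mathbb I(Y_1>-\eta)\}\big]+\frac g{\sigma\sqrt{2\pi}}+2\|L\|_2\Delta_g^{1/4}.\tag{12}$$

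The first term on the right is largest at $\eta=0$. To see this, differentiate in $y$ to obtain
$$\Phi(x-y)+\Phi(x+y)\le2\Phi(x)\qquad(x\ge0).$$
For $\psi=L$, apply this with $x=h/\sigma$ and $y=\eta/\sigma$. For $\psi=(L-\ell)_+$, condition on $X$, which is positive wherever $\psi>0$. If $t>0$, apply the inequality with $x=X/t$ and $y=\eta/t$. If $t=0$, then $Y_1>0$ wherever $\psi>0$, and the claim is immediate.

With $\eta$ replaced by zero, (12) holds for every pair of shapes and involves no choice of $\eta$. Average it over the shapes, and use $\mathbb E\Delta_g^{1/4}\le(\mathbb E\Delta_g)^{1/4}$ together with Lemma A.3. ∎

### A.1 Proof of Theorem 3.1

By Lemma A.1, the vectors $\sqrt n(\overline Z_k-\overline Z)_{k}$ and $\sqrt n(\overline e_k)_k$ converge jointly to $S_zG$ and $H$. Here $G$ and $H$ are independent standard Gaussian vectors on the plane of triples that sum to zero. Consequently, $\sqrt n\,\widehat\tau_{jk}$ converges, jointly over pairs, to
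$$T_{jk}=\omega(H_j-H_k)+\tfrac12S_z(\lambda_j-\lambda_k)(G_j+G_k).$$
Since $G_0+G_1+G_2=0$, the part of $(T_{01},T_{12},T_{20})$ that involves $G$ is
$$\tfrac12S_z\big((\lambda_1-\lambda_0)G_2,\ (\lambda_2-\lambda_1)G_0,\ (\lambda_0-\lambda_2)G_1\big).\tag{13}$$

(i) The part involving $H$ has the zero-sum plane as its support. The coordinates of (13) sum to a nonzero contrast of $G$, which has positive variance. Thus $(T_{01},T_{12},T_{20})$ is nonsingular in $\mathbb R^3$. The scaled standard errors converge to constants, so the probability of a significant cycle has a positive limit.

(ii) The three slope differences in (13) are nonzero and do not all have the same sign. By exchangeability and symmetry, each of the six nonconstant sign patterns of $G$ has probability $1/6$. Exactly two of them make the signs in (13) agree. As $\omega\to0$, the vector $(T_{01},T_{12},T_{20})$ converges almost surely to (13), whose coordinates are almost surely nonzero. The limiting uncorrected threshold $z\sqrt2\,\omega$ tends to zero. Both probabilities therefore tend to $1/3$. ∎

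### A.2 Proof of Theorem 4.1

**Acyclicity and invariance.** The relation $j\succ k$ implies $\overline W_j>\overline W_k$, which excludes cycles. Each of $\widehat d_{jk}$, $\widehat\tau_{jk}$, $\widehat s_{jk}$ and $\widehat R_{jk}$ is invariant.

**Validity.** Write $c=c_\alpha(R)>0$. By Lemma A.1 and the continuity of $c_\alpha$, every experiment satisfies
$$\limsup_n\mathbb P\big(\widehat\tau_{10}-\tau_{10}>c_\alpha(\widehat R_{10})\widehat s_{10},\ \widehat d_{10}>\tau_{10}\big)\le\mathbb P(\rho U\ge c,\ \rho sU+tU'\ge0).$$
If $\rho U\ge c$, then $U\ge\rho U$. The right side is therefore at most $\mathbb P(U\ge c,\ sU+tU'\ge0)=\alpha/2$. The opposite tail is treated in the same way. This proves the level and the coverage of the interval in Section 4.

**Power.** In $\mathcal E(\pi,h)$ we have $\rho=1$, so (6) shows that the power converges to $\beta(\pi,h)$. This tends to one as $h\to\infty$, which gives sensitivity.

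**Comparisons.** Let $t>0$, and use the notation of (11). The regions $\mathcal R=\{Y_1>z\sigma\}$ and $\mathcal C=\{X>zs\}$ both have probability $\alpha/2$. Since $\mathcal R\subset\{Y_1>0\}$,
$$(L-\ell)\{\mathbb I(\mathcal V)-\mathbb I(\mathcal R)\}\ge0.$$
The inequality is strict on $\mathcal R\cap\{L<\ell\}$, which has positive probability. Taking expectations gives the first inequality in (3). By the Neyman–Pearson lemma, $\mathcal C$ is the almost surely unique most powerful region of probability $\alpha/2$. It differs from $\mathcal V$ with positive probability, which gives the second inequality.

The upper bound in (4) follows by dropping the first event in the definition of $\beta$. For the lower bound, $c\le z$ implies that the event defining $\beta$ contains $\{h+sU>zs\}\cap\{tU'>-zs\}$. These two events are independent. ∎

### A.3 Proof of Theorem 5.1

Let $\mathbb P_x$ denote the averaged probability under (7) with types $a,a'$ and $(h_1,h_0)=(x,0)$. The law of $x_1-x_0$ converges in total variation to that of $Y+(x,0)$, and $x_1-x_0$ is independent of the shapes. Since $\gamma$ is symmetric,
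$$\mathbb P_h(1\succ0)+\mathbb P_{-h}(0\succ1)=\mathbb E\{(f_++f_-)L\}+o(1),\tag{14}$$
$$\mathbb P_0(1\succ0)+\mathbb P_0(0\succ1)=\mathbb E(f_++f_-)+o(1).$$
The level condition holds for almost every draw of the populations. The reverse Fatou lemma therefore gives $\limsup_n\mathbb E(f_++f_-)\le\alpha$.

Suppose the rule is $(4r+4)$-acyclic. Using $L\le(L-\ell)_++\ell$, Lemma A.4 and (11), we obtain
$$\limsup_n\tfrac12\{\mathbb P_h(1\succ0)+\mathbb P_{-h}(0\succ1)\}\le\{\beta(\pi,h)-\ell\alpha/2\}+\epsilon(\kappa,r)+\ell\alpha/2.$$
For almost every draw, the experiments with $x=\pm h$ belong to $\mathcal E(\pi,h)$. By Fatou's lemma, the left side is at least $\operatorname{Pow}(\pi,h)$. Hence
$$\operatorname{Pow}(\pi,h)\le\beta(\pi,h)+\epsilon(\kappa,r).$$

For (i), let $r\to\infty$ and then $\kappa\to0$. For (ii), take $r=\lfloor K/4\rfloor-1\ge K/12$ and $\kappa=K^{-4}$. Lemma A.2(b) gives $M_0(\kappa/10)=O(\sqrt{\log K})$, and the bound follows.

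Finally, suppose $\lambda_1=\lambda_0$ and $S_{1,z}=S_{0,z}$. The two-arm populations (7) then have a constant treatment effect. The averages $\overline G$ and $\overline H$ cancel from $x_1-x_0$ and do not enter the shapes. We may therefore take $N=n_0+n_1$ in these two-arm experiments without changing the probabilities of the verdicts under $\mathbb P_x$. The same argument proves the last statement. ∎

### A.4 Proof of Theorem 5.2

The rule $\widetilde\tau(D,D')>0$ is invariant. In every two-arm experiment with profile $\pi$, $p=0$ and $\sqrt n\,\tau_{10}\to\pm h$, it selects the better arm with limiting probability at least $\Phi(h/\sqrt{v(\pi)})$. It is therefore sensitive.

Neither (14) nor Lemma A.4 uses the level condition. Apply them with $\psi=L$. By Fatou's lemma,
$$\Phi\big(h/\sqrt{v(\pi)}\big)\le\mathbb E\{L\,\mathbb I(Y_1>0)\}+\epsilon(\kappa,r)=\Phi(h/\sigma)+\epsilon(\kappa,r).$$
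Letting $r\to\infty$ and then $\kappa\to0$ yields $v(\pi)\ge\sigma^2$. ∎
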